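# Necessary and sufficient conditions for geometric ergodicity of the Gibbs zig-zag sampler

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Gibbs zig-zag sampler moves the parameters of a hierarchical model by a zig-zag process and updates the hyperparameters at the times of a Poisson clock. For reversible updates, we show that it is geometrically ergodic if and only if a Poincaré inequality holds, and we bound its relaxation time from both sides, explicitly in the rate of the clock. The results allow Metropolis–Hastings updates, unbounded prior precisions and, for a class of conditionally log-concave targets, zero refreshment. We also characterize the observables with finite asymptotic variance. Applications to logistic models with random effects and with shrinkage priors give sharp conditions in both cases.

## 1 Introduction

Posterior distributions of hierarchical models are usually sampled block by block. Piecewise deterministic Markov processes such as the zig-zag (ZZ) process (Bierkens et al., 2019a) suit the block that enters the likelihood, because they remain exact when the data are sub-sampled. Hyperparameters are more easily handled by Gibbs or Metropolis–Hastings (MH) steps. The Gibbs zig-zag (GZZ) sampler of Sachs et al. (2023) runs both mechanisms within one continuous-time process.

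Much is known about each ingredient. Geometric ergodicity of the ZZ process on light-tailed targets is due to Bierkens et al. (2019b). Vasdekis and Roberts (2023) relaxed their assumptions and showed that it fails on heavy tails. Explicit $L^2$ rates in the presence of refreshment were obtained by Andrieu et al. (2021b), Lu and Wang (2022) and Eberle et al. (2025), and subgeometric rates by Andrieu et al. (2021a). These results concern one fixed potential, whereas the GZZ sampler switches between potentials whose Hessians typically have no common bound. The comparison theorems for hybrid Gibbs samplers of Roberts and Rosenthal (1997) and Qin et al. (2023) concern discrete-time chains with reversible updates.

For the GZZ sampler itself, the only convergence theory we know of is that of Sachs et al. (2023). Their main theorem gives geometric ergodicity, and hence a central limit theorem (CLT), for exact Gibbs updates and switching rates bounded away from zero. It also requires growth conditions uniform in the hyperparameter and an integral inequality, which turns out to be unsatisfiable as stated (Remark 1). They support the CLT in their examples by simulation, and they ask for spectral estimates that depend on the update rate $\eta$.

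In this article, we replace their conditions by a necessary and sufficient one and give such estimates (Theorem 1). We then remove refreshment for a class of models that includes common shrinkage priors (Theorem 2), and prove a CLT that does not need geometric ergodicity (Theorem 3). The proofs adapt the hypocoercivity method of Dolbeault et al. (2015). The main new steps are to include the hyperparameter update in the auxiliary elliptic operator, and to obtain estimates that are uniform in the prior precisions.

Section 2 recalls the ZZ process. Section 3 describes the GZZ sampler and states the theorems. Section 4 treats the two models of Sachs et al. (2023) and the choice of $\eta$, and Section 5 discusses limitations. All proofs are in the appendices.

## 2 The zig-zag sampler

For a potential $U$ on $\mathbb R^p$, the ZZ process has a position $\xi$ that moves with velocity $\theta\in\{-1,1\}^p$. Let $F_i$ reverse the sign of $\theta_i$. This flip occurs at rate
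$$\lambda_i=(\theta_i\partial_iU)^++\gamma_i,$$
where the refreshment rate $\gamma_i\ge0$ does not depend on $\theta$. The generator is
$$\mathcal L_{\rm ZZ}f=\theta\cdot\nabla f+\sum_{i=1}^p\lambda_i\,(f\circ F_i-f).\tag{1}$$
The product of $e^{-U}d\xi$ and the uniform law of $\theta$ is invariant. Sub-sampling with gradient estimates of bounded error amounts to a particular bounded choice of the $\gamma_i$.

## 3 The Gibbs zig-zag sampler

### 3.1 Process description

The target is a probability measure $\pi=e^{-U(\xi,\alpha)}d\xi\,d\alpha$. Here $d\alpha$ is a $\sigma$-finite measure on a standard Borel space, so $\alpha$ may have discrete components. We assume that $\alpha$ is not almost surely constant, and that each $U(\cdot,\alpha)$ is $C^2$ with $e^{-U(\cdot,\alpha)}$ integrable. Derivatives are taken in $\xi$, and $H$ denotes the Hessian of $U$.

Let $Q$ be a Markov kernel that changes only $\alpha$ and preserves $\pi(d\alpha\mid\xi)$. The GZZ process $Z_t$ follows the ZZ dynamics for $U(\cdot,\alpha)$, with refreshment rates $\gamma_i(\xi,\alpha)$, and applies $Q$ at rate $\eta>0$. Its generator is
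$$\mathcal L=\mathcal L_{\rm ZZ}+\eta(Q-I).$$
Its semigroup $P_t$ preserves the product $\tilde\pi$ of $\pi$ and the uniform law of $\theta$. Norms and inner products of functions are those of $L^2(\tilde\pi)$, and $L^2_0$ is the subspace of centred functions.

### 3.2 Hierarchical priors and assumptions

The typical application has a negative log-likelihood $\ell$ and a conditionally Gaussian prior:
$$U(\xi,\alpha)=\ell(\xi)+\tfrac12\sum_i\Delta_i(\alpha)\xi_i^2+U_0(\alpha).\tag{2}$$
The precisions $\Delta_i$ usually range over all of $(0,\infty)$, and our assumptions allow this.

**Assumption 1 (on $Q$).** For $\pi$-almost every $(\xi,\alpha)$, the measure $Q\{(\xi,\alpha),\cdot\}$ is not singular with respect to $d\alpha$.

**Assumption 2 (with refreshment).** We have $0<\underline\gamma\le\gamma_i\le\overline\gamma<\infty$, and one of the following holds for all $(\xi,\alpha)$.

- (A) $H+KI\succeq0$ and $\operatorname{diag}(H)\preceq\kappa(H+KI)$, for constants $\kappa\ge1$ and $K\ge0$.
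- (B) $\|H\|\le K_0(1+|\nabla U|)$. In this case we set $\kappa=4$, and $K$ denotes a constant depending only on $K_0$ and $p$ (see Lemma 9).

If $\|\nabla^2\ell\|\le M$, then (2) satisfies (A) with $\kappa=1$ and $K=2M$, whatever the hyperprior. So does any prior that makes the $\xi_i$ conditionally independent with convex $C^2$ potentials. Condition (B) is the Hessian condition used by Lu and Wang (2022).

**Assumption 3 (without refreshment).** We have $0\le\gamma_i\le\overline\gamma<\infty$, and the following both hold.

- (A) $H=\Delta(\alpha)+G(\xi,\alpha)$, where $\Delta$ is diagonal and non-negative and $\|G\|\le M$. Moreover $H\succeq\omega(\xi)I$ for a continuous function $\omega>0$.
- (B) Either $\inf\omega>0$, or there is $\varepsilon_0>0$ such that $\xi\cdot\nabla U\ge\varepsilon_0(|\xi|+\sum_i|\xi_i\partial_iU|)-M$ everywhere.

### 3.3 Ergodic properties

We call the process *geometrically ergodic* if there are $c,\lambda>0$ and a $\tilde\pi$-integrable function $V$ with values in $[1,\infty]$ such that
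$$|P_t\varphi(z)-\tilde\pi(\varphi)|\le ce^{-\lambda t}V(z)\qquad\text{whenever } |\varphi|\le V,\ t\ge0,\ V(z)<\infty.\tag{3}$$
The relaxation time is $t_{\rm rel}=\inf\{t:\|P_t\|_{L^2_0\to L^2_0}\le1/2\}$. It is finite exactly when $P_t$ converges exponentially in $L^2$.

Let $H^1$ consist of the functions $k(\xi,\alpha)$ with $k$ and $\nabla k$ in $L^2$. Put $\mathcal E_Q(f)=\langle f,(I-Q)f\rangle$ and
$$\mathcal D(k)=\frac{\|\nabla k\|^2}{2\underline\gamma}+\eta\,\mathcal E_Q(k),\qquad
\rho_\eta=\inf_{k\in H^1}\frac{\mathcal D(k)}{\operatorname{Var}_\pi k},\qquad
\rho_{\rm G}=\inf_{k=k(\alpha)}\frac{\mathcal E_Q(k)}{\operatorname{Var}_\pi k}.$$
Whether $\rho_\eta>0$ depends only on $\pi$ and $Q$. The number $\rho_{\rm G}$ is the Poincaré gap of the ideal chain that draws $\xi$ exactly from $\pi(\cdot\mid\alpha)$ and then applies $Q$. Finally, set
$$\Gamma_\eta=\frac{\overline\gamma^2+\kappa K}{\underline\gamma^2}+\frac{\kappa\eta}{\underline\gamma}.$$

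**Theorem 1.** *Let Assumption 2 hold.*

*(i) $t_{\rm rel}<\infty$ if and only if $\rho_\eta>0$. There is a universal constant $C$ such that*
$$\frac1{2\rho_\eta}\le t_{\rm rel}\le\frac{C\,\Gamma_\eta}{\rho_\eta}.$$
*The upper bound holds for every $Q$, and the lower bound for reversible $Q$.*

*(ii) If $\rho_\eta>0$ and Assumption 1 holds, the process is geometrically ergodic. Conversely, if the process is geometrically ergodic and $Q$ is reversible, then $\rho_\eta>0$.*

Under Assumption 2(A), the ratio of the two bounds does not involve the dimension.

**Theorem 2.** *Let Assumption 3 hold; in particular, $\gamma_i\equiv0$ is allowed.*

*(i) $t_{\rm rel}<\infty$ if and only if $\rho_{\rm G}>0$. There is a constant $C$, independent of $\eta$ and $Q$, such that*
$$\frac1{2\eta\rho_{\rm G}}\le t_{\rm rel}\le\frac{C(\eta+\eta^{-1})}{\rho_{\rm G}}.$$
*The upper bound holds for every $Q$, and the lower bound for reversible $Q$.*

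*(ii) Theorem 1(ii) holds with $\rho_{\rm G}$ in place of $\rho_\eta$.*

For $g\in L^2_0$, write $\hat g_t=t^{-1}\int_0^tg(Z_s)\,ds$ and $\|g\|_{-1}=\sup\{\langle g,k\rangle:k\in H^1,\ \mathcal D(k)\le1\}$.

**Theorem 3 (Central limit theorem).** *Let $g\in L^2_0$ and $Z_0\sim\tilde\pi$.*

*(i) If $t_{\rm rel}<\infty$, then $\sqrt t\,\hat g_t\to\mathcal N(0,\sigma_g^2)$ in law, with $\sigma_g^2\le4t_{\rm rel}\|g\|^2$. Under Assumption 1, this also holds from almost every starting point.*

*(ii) Let Assumption 2 hold, let $Q$ be reversible, and let $\mathcal D$ vanish only on constants. Then $\sup_tt\operatorname{Var}\hat g_t<\infty$ if and only if $\|g\|_{-1}<\infty$. In that case the CLT holds and, with $C$ universal,*
$$2\|g\|_{-1}^2\le\sigma_g^2\le C\big(\Gamma_\eta\|g\|_{-1}^2+\kappa\|g\|^2/\underline\gamma\big).$$

**Remark 1.** Theorem 4 of Sachs et al. (2023) rests on their Assumption 2(C), in the numbering of the arXiv version. It asks that, for a certain $V>0$, some $r>0$ and all large $(\xi,\alpha)$,
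$$\int\frac{V(\xi,\alpha',\theta)}{V(\xi,\alpha,\theta)}e^{-U(\xi,\alpha')}d\alpha'+r<\int e^{-U(\xi,\alpha')}d\alpha'.$$
This bounds the marginal density of $\xi$ from below outside a ball, which is impossible. Normalizing $e^{-U(\xi,\cdot)}$ does not help, because $V(\xi,\cdot,\theta)$ cannot everywhere exceed its own conditional mean.

## 4 Examples

Both models below are taken from Sachs et al. (2023). The responses $Y\in\{0,1\}$ follow a logistic regression with linear predictors $\psi$. We call the data *separable* in a group of coefficients if some non-zero value of that group, with the other coefficients set to zero, gives $(2Y-1)\psi\ge0$ for every observation.

### 4.1 Random effects model

Let $\psi_{ij}=m+\beta_j+X_{ij}^\top\upsilon$, with $J\ge2$ groups. Given $\alpha=(\phi,\sigma^2)$, the variables $m,\beta_1,\dots,\beta_J$ are $\mathcal N(0,\phi^{-1})$ and the entries of $\upsilon$ are $\mathcal N(0,\sigma^2)$, all independent. The hyperpriors are $\phi\sim{\rm Ga}(a_\phi,b_\phi)$ and $\sigma^2\sim{\rm IG}(a_\sigma,b_\sigma)$. Put $d=2a_\phi+J$.

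**Proposition 4.** *(i) The GZZ sampler is never geometrically ergodic for this model.*

*(ii) Suppose that the data are not separable in $(\upsilon,\beta)$, that $Q$ is the exact Gibbs update, and that $0<\underline\gamma\le\gamma_i\le\overline\gamma$. Then the stationary process satisfies the CLT for every centred $g(\xi)$ with $|g|\le C(1+|\xi|)^s$ and $0\le s<d/2-1$. If $d\le4$, then $t\operatorname{Var}\hat g_t$ is unbounded for $g=m-\pi(m)$.*

In this setting, the estimator of the posterior mean therefore has variance $O(1/t)$ exactly when $2a_\phi+J>4$. The CLT experiment of Sachs et al. (2023) uses $J=5$, which is above the threshold for every $a_\phi$.

### 4.2 Shrinkage prior

Let $\psi_j=\upsilon_0+X_j^\top\upsilon$ with $\upsilon_0\sim\mathcal N(0,\sigma_0^2)$. Given $\alpha$, the coefficients are independent with $\upsilon_i\sim\mathcal N(0,\tau_i^2\nu^{\zeta_i})$. The indicators $\zeta_i$ are Bernoulli$(q)$, the weight $q$ has a beta prior, $\nu$ has an inverse-gamma prior, and the $\tau_i$ have half-$t$ priors. Let $Q$ be a sweep, in any fixed order, of Gibbs steps for $q$, $\nu$ and each $\zeta_i$, and Gaussian random walk MH steps for each $\log\tau_i$.

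**Proposition 5.** *For any $\eta>0$ and any bounded $\gamma_i\ge0$, this sampler is geometrically ergodic if and only if the data are not separable in $\upsilon$. In that case $t_{\rm rel}<\infty$, so the CLT holds for all $g\in L_0^2$.*

This covers both zero refreshment and sub-sampling, with no truncation of the prior.

### 4.3 Choice of the rate $\eta$

In their experiments, Sachs et al. (2023) found autocorrelation times that decrease like $1/\eta$ and then level off. For reversible $Q$ and $\rho_1>0$, Theorem 1 confirms the first regime for $t_{\rm rel}$, since $\eta\rho_1\le\rho_\eta\le2\eta$ when $\eta\le1$. For large $\eta$ it gives $t_{\rm rel}=O(\eta)$. The next result shows that the plateau needs an additional condition, and that the exponent in $O(\eta)$ cannot be lowered in general.

**Proposition 6.** *(i) Let Assumption 2 hold, and suppose that $\mathcal E_Q(k)\ge\rho_0\|k-\mathbb E(k\mid\xi)\|^2$ for all $k$, with $\rho_0>0$. Let the marginal density of $\xi$ be $e^{-\bar U}$, with $\bar U\in C^1$, and let it satisfy $\bar\rho\operatorname{Var}k\le\|\nabla k\|^2$ with $\bar\rho>0$. Suppose that, given $\xi$, the vector $\nabla U-\nabla\bar U$ has mean zero and covariance at most $\Phi I$. Then, with $C$ universal,*
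$$t_{\rm rel}\le C\Big\{\kappa+\frac{\kappa(K+\Phi)+\overline\gamma^2}{\bar\rho}\Big\}\Big(\frac1{\underline\gamma}+\frac1{\rho_0\eta}\Big).$$

*(ii) For each $\varepsilon\in(0,1)$, there is a geometrically ergodic example satisfying Assumption 2(A), with exact Gibbs updates, in which $t_{\rm rel}$ and the asymptotic variance of $\xi$ are at least $c\eta^{1-\varepsilon}$ for all $\eta\ge1$, with $c>0$.*

## 5 Discussion

With refreshment, the GZZ sampler is geometrically ergodic under the same condition as the reversible process with Dirichlet form $\mathcal D$. Under Assumption 3, the condition is that of the ideal Gibbs-type chain, and refreshment can be dropped.

Three limitations remain. The function $V$ in (3) is not explicit and is finite only almost everywhere; our hypotheses do not control $Q$ on null sets. The constant in Theorem 2 depends on the dimension. Finally, we have not proved Theorem 3(ii) without refreshment.

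## A Proofs of the theorems

### A.1 Additional notation and basic identities

Integrals without a stated measure are taken against $\tilde\pi$, or against its conditional law when $\alpha$ is fixed. Let $\Pi$ average over $\theta$, and put
$$f^\perp=f-\Pi f,\qquad D_if=\tfrac12(f-f\circ F_i),\qquad\Lambda_i=|\partial_iU|+2\gamma_i,$$
so that $\lambda_i=(\Lambda_i+\theta_i\partial_iU)/2$. Define
$$\mathcal E_{\rm ZZ}(f)=\sum_i\int\Lambda_i(D_if)^2,\qquad\mathcal E=\mathcal E_{\rm ZZ}+\eta\mathcal E_Q,\qquad\mathcal E_0(f)=2\underline\gamma\|f^\perp\|^2+\eta\mathcal E_Q(f).$$
The Poincaré inequality on the cube gives $\Pi(f^\perp)^2\le\sum_i\Pi(D_if)^2$, so $\mathcal E_0\le\mathcal E$ under Assumption 2. Under Assumption 3 we take $\overline\gamma>0$ and set $\underline\gamma:=\overline\gamma$ in all definitions; the inequality $\mathcal E_0\le\mathcal E$ is then unavailable. Since $Q$ is a contraction, $\|(I-Q)f\|^2\le2\mathcal E_Q(f)$. We fix smooth compactly supported cutoffs $0\le\chi_n(\xi)\uparrow1$ with $|\nabla\chi_n|\le C/n$.

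The semigroup $T_t$ of $\mathcal L_{\rm ZZ}$ acts separately for each $\alpha$. The generator $\mathcal L$ is a bounded perturbation of $\mathcal L_{\rm ZZ}$, so the two have the same domain.

**Lemma 7.** *(a) Fix $\alpha$. Every compactly supported Lipschitz $\psi$ lies in the domain of $\mathcal L_{\rm ZZ}^*$. If $\psi=\theta\cdot b(\xi)$, then*
$$\mathcal L_{\rm ZZ}^*\psi=b\cdot\nabla U-\theta^\top(\nabla b)\theta-\sum_i\Lambda_i\theta_ib_i.\tag{4}$$
*For $f\in{\rm Dom}(\mathcal L_{\rm ZZ})$, formula (1) holds with $\theta\cdot\nabla f\in L^2_{\rm loc}$, and*
$$2\langle\psi f,\mathcal L_{\rm ZZ}f\rangle=\int f^2\mathcal L_{\rm ZZ}^*\psi-4\sum_i\int\psi\lambda_i(D_if)^2.\tag{5}$$

*(b) For $k\in H^1$ we have $\mathcal L_{\rm ZZ}k=-\mathcal L_{\rm ZZ}^*k=\theta\cdot\nabla k$. For $f\in{\rm Dom}(\mathcal L)$ we have $-\langle f,\mathcal Lf\rangle=\mathcal E(f)$.*

*Proof.* Reverse a path in time and negate its velocity. The rate at each jump is unchanged, because $\lambda_i(\xi,-F_i\theta)=\lambda_i(\xi,\theta)$. The two integrated total rates differ by the increment of $U$. Hence $T_t^*$ is $T_t$ conjugated by $\theta\mapsto-\theta$ (see also Andrieu and Livingstone, 2021). Dynkin's formula then gives, for $\psi\in C_c^1$,
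$$\mathcal L_{\rm ZZ}^*\psi=-\theta\cdot\nabla\psi-\sum_i(\Lambda_i-\theta_i\partial_iU)D_i\psi.$$
Mollification extends this to Lipschitz $\psi$, and (4) follows. Approximation by $C_c^\infty$ functions, for each $\alpha$, gives the claim about $H^1$.

Testing $\mathcal L_{\rm ZZ}f$ against such $\psi$ shows that (1) holds in distributions. Thus $\theta\cdot\nabla f\in L^2_{\rm loc}$, and the chain rule holds along almost every line of direction $\theta$. Integrating
$$2f\mathcal L_{\rm ZZ}f=\mathcal L_{\rm ZZ}(f^2)-4\sum_i\lambda_i(D_if)^2$$
against $\psi$ gives (5). Taking $\psi=\chi_n$ and letting $n\to\infty$ gives the last claim. ∎

Lemma 7 and the Cauchy–Schwarz inequality give, for $k\in H^1$,
$$\|\mathcal Lk\|^2\le2\max(\underline\gamma,\eta)\,\mathcal D(k),\tag{6}$$
$$|\langle\mathcal Lf,k\rangle|^2\le\mathcal E_0(f)\,\mathcal D(k)\quad\text{if $Q$ is reversible.}\tag{7}$$
If $k$ depends only on $\alpha$, then (7) holds with $\eta\mathcal E_Q(f)$ in place of $\mathcal E_0(f)$.

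For a bounded operator $X$, write $[X](f)=\langle\mathcal Lf,Xf\rangle+\langle f,X\mathcal Lf\rangle$. In particular, $[-I]=2\mathcal E$.

**Lemma 8.** *If $[X](f)\ge\|f\|^2$ for all centred $f\in{\rm Dom}(\mathcal L)$, then $t_{\rm rel}\le8\|X\|$. If $t_{\rm rel}<\infty$, then $\|\mathcal L^{-1}\|\le2t_{\rm rel}$ on $L_0^2$.*

*Proof.* The derivative of $\langle P_sf,XP_sf\rangle$ is $[X](P_sf)$, and $\|P_sf\|$ is non-increasing. Hence $t\|P_tf\|^2\le2\|X\|\|f\|^2$. For the second claim, use $-\mathcal L^{-1}=\int_0^\infty P_t\,dt$ and the semigroup property. ∎

### A.2 Proof of Theorem 1(i)

Let $N$ be the self-adjoint operator of the form $\|\nabla k\|^2$ on $H^1$. It acts as $Nh=\sum_i(-\partial_i^2h+\partial_iU\,\partial_ih)$. For fixed $\alpha$, the density is positive and locally Lipschitz, so $C_c^\infty$ is a core for $N$ (Wielens, 1985).

**Lemma 9.** *For $h\in{\rm Dom}(N)$, the function $\theta\cdot\nabla h$ lies in ${\rm Dom}(\mathcal L^*_{\rm ZZ})$, and $\mathcal L_{\rm ZZ}^*(\theta\cdot\nabla h)=Nh-r_h$, where $\Pi r_h=0$ and*
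$$\|r_h\|^2\le10\kappa\|Nh\|^2+(10\kappa K+8\overline\gamma^2)\|\nabla h\|^2.$$

*Proof.* By closedness, it suffices to fix $\alpha$ and take $h\in C_c^\infty$. By (4),
$$r_h=\sum_i\Lambda_i\theta_i\partial_ih+2\sum_{i<j}\theta_i\theta_j\partial_i\partial_jh.$$
The terms are orthogonal. With the Frobenius norm on $\nabla^2h$, this gives
$$\|r_h\|^2\le2R+8\overline\gamma^2\|\nabla h\|^2,\qquad R=\|\nabla^2h\|^2+\sum_i\|\partial_iU\,\partial_ih\|^2.$$
It remains to show that $R\le5\kappa(\|Nh\|^2+K\|\nabla h\|^2)$.

Integration by parts gives Bochner's identity and, for $v\in C_c^\infty$, a one-dimensional bound:
$$\|Nh\|^2=\|\nabla^2h\|^2+\int\nabla h^\top H\nabla h,$$
$$\|v\,\partial_iU\|^2\le2\|\partial_iv\|^2+2\|v\,\partial_iU-\partial_iv\|^2=4\|\partial_iv\|^2+2\int H_{ii}v^2.$$
Under (A), take $v=\partial_ih$ to obtain
$$R\le5\|\nabla^2h\|^2+2\kappa\int\nabla h^\top(H+KI)\nabla h.$$
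Both terms are non-negative, so Bochner's identity gives the claim.

Under (B), put $R'=\int|\nabla U|^2|\nabla h|^2$. Take $v=\partial_jh$, sum over $i$ and $j$, and apply Young's inequality. This gives $R'\le8\|\nabla^2h\|^2+C\|\nabla h\|^2$, with $C=C(K_0,p)$. Bochner's identity gives $\|\nabla^2h\|^2\le\|Nh\|^2+R'/16+C\|\nabla h\|^2$. Together they yield $R\le18\|Nh\|^2+C\|\nabla h\|^2$, which defines $K$. ∎

Let $S=I-(Q+Q^*)/2$. The operator associated with $\mathcal D$ is $A=N/(2\underline\gamma)+\eta S$. Put $\psi_h=\theta\cdot\nabla h/(2\underline\gamma)$, and note that $\|\psi_h\|^2\le\mathcal D(h)/(2\underline\gamma)$. Neither Lemma 9 nor the next lemma uses the lower bound on the $\gamma_i$.

**Lemma 10.** *The following hold with a universal constant $C$.*

*(a) For $f\in{\rm Dom}(\mathcal L)$ and $h\in{\rm Dom}(A)$,*
$$|\langle\mathcal Lf,\psi_h\rangle-\langle f,Ah\rangle|^2\le C\,\mathcal E_0(f)\big\{\Gamma_\eta\mathcal D(h)+\kappa\|Ah\|^2/\underline\gamma\big\}.$$

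*(b) Let $\rho_\eta>0$ and $T=\Gamma_\eta/\rho_\eta+\kappa/\underline\gamma$. There is an operator $B$ with $\|B\|\le T$ such that $[B](f)\ge\frac12\|f\|^2-CT\mathcal E_0(f)$ for centred $f\in{\rm Dom}(\mathcal L)$.*

*Proof.* (a) By Lemma 9, the difference on the left equals
$$-\eta\langle f,Sh\rangle-\langle f^\perp,r_h\rangle/(2\underline\gamma)-\eta\langle(I-Q)f,\psi_h\rangle.$$
The squares of these three terms are at most $\mathcal E_0(f)$ times, respectively,
$$\mathcal D(h),\qquad\|r_h\|^2/(2\underline\gamma)^3,\qquad\eta\mathcal D(h)/\underline\gamma.$$
Since $0\preceq S\preceq2I$, we have
$$\|Nh/(2\underline\gamma)\|^2\le2\|Ah\|^2+2\eta^2\|Sh\|^2\le2\|Ah\|^2+4\eta\mathcal D(h).$$
Insert this and $\|\nabla h\|^2\le2\underline\gamma\mathcal D(h)$ into the bound on $r_h$.

(b) Set $Bf=\psi_h$ with $h=A^{-1}\Pi f$. Then $\mathcal D(h)\le\|\Pi f\|^2/\rho_\eta$, so $\|B\|\le(2\underline\gamma\rho_\eta)^{-1/2}\le T$. By (a),
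$$\langle\mathcal Lf,Bf\rangle\ge\tfrac12\|\Pi f\|^2-CT\mathcal E_0(f).$$
Next let $k=A^{-1}\Pi\mathcal Lf$. Then
$$\mathcal D(k)=\langle\mathcal Lf,k\rangle\le\|f^\perp\|\|\nabla k\|+\eta\|(I-Q)f\|\|k\|\le\{\mathcal E_0(f)\mathcal D(k)\}^{1/2}\big(1+\sqrt{2\eta/\rho_\eta}\big).$$
It follows that
$$|\langle f,B\mathcal Lf\rangle|\le\|f^\perp\|\|\psi_k\|\le\frac{1+\sqrt{2\eta/\rho_\eta}}{2\underline\gamma}\,\mathcal E_0(f)\le CT\mathcal E_0(f).$$
Finally, $\|f^\perp\|^2\le T\mathcal E_0(f)$. ∎

We can now prove Theorem 1(i). Since $\mathcal E_0\le\mathcal E$, Lemma 8 applies to $X=2B-CT\,I$ and gives $t_{\rm rel}\le C'T$. Testing with a function of $\alpha$ shows that $\rho_\eta\le2\eta$. Hence $T\le3\Gamma_\eta/\rho_\eta$, which proves the upper bound.

Conversely, let $t_{\rm rel}<\infty$ and let $k\in H^1$ be centred. Then $\|k\|\le2t_{\rm rel}\|\mathcal Lk\|$, so (6) gives $\rho_\eta>0$. This is a singular value bound of the kind used by Eberle and Lörler (2026). If $Q$ is reversible, put $u=-\mathcal L^{-1}k$. Then $\mathcal E(u)=\langle u,k\rangle\le2t_{\rm rel}\|k\|^2$, and (7) gives
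$$\|k\|^4=\langle\mathcal Lu,k\rangle^2\le2t_{\rm rel}\|k\|^2\,\mathcal D(k).$$
This is the lower bound. ∎

### A.3 Proof of Theorem 2(i)

The last paragraph, applied to $k=k(\alpha)$, proves the lower bound and the necessity of $\rho_{\rm G}>0$. For the upper bound we need a substitute for $\mathcal E_0\le\mathcal E$. We use multipliers $\theta\cdot b(\xi)$, which resemble the velocity-dependent part of the Lyapunov function of Bierkens et al. (2019b).

**Lemma 11.** *Under Assumption 3, for each $\delta>0$ there is a constant $C_\delta$ with the following property. For every fixed $\alpha$ there is $\psi$ with $|\psi|\le C_\delta$ such that, for all $f\in{\rm Dom}(\mathcal L_{\rm ZZ})$,*
$$\|f^\perp\|^2\le2\delta\|f\|^2+C_\delta\mathcal E_{\rm ZZ}(f)+2\langle\psi f,\mathcal L_{\rm ZZ}f\rangle.$$

*Proof.* All bounds in this proof are uniform in $\alpha$. Call a bounded function $w$ *controlled* if there are a bounded $\psi$ and a constant $C$ such that, for all $f$,
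$$\int wf^2\le2\langle\psi f,\mathcal L_{\rm ZZ}f\rangle+C\mathcal E_{\rm ZZ}(f).$$
Sums, positive multiples and bounded minorants of controlled functions are controlled.

If $v$ does not depend on $\theta_i$, then $\Pi(\theta_ivf^2)=\Pi\{\theta_iv(f+f\circ F_i)D_if\}$. This identity gives two rules.

(R1) *If $b$ is bounded and locally Lipschitz and $s>0$, then every bounded minorant of*
$$W_{b,s}=b\cdot\nabla U-\theta^\top(\nabla b)\theta-s\sum_i\Lambda_ib_i^2$$
*is controlled.* For compactly supported $b$, combine (4) and (5) with
$$\Big|\int\theta_i\Lambda_ib_if^2\Big|\le s\int\Lambda_ib_i^2f^2+s^{-1}\int\Lambda_i(D_if)^2.$$
For general $b$, use $W_{\chi_nb,s}\ge\chi_nW_{b,s}-C/n$ and let $n\to\infty$.

(R2) *If $v$ is bounded, does not depend on $\theta_j$, and vanishes where $|\partial_jU|<\varepsilon$, then $\theta_jv-\varepsilon$ is controlled.* Indeed, $\int\theta_jvf^2\le2\|v\|_\infty\|f\|\{\mathcal E_{\rm ZZ}(f)/\varepsilon\}^{1/2}$.

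*Step 1: the tails.* If $\inf\omega>0$, put $R=\infty$. Otherwise take $b=\xi/(R^2+|\xi|^2)^{1/2}$ and $s=\varepsilon_0/(1+4\overline\gamma)$. We have $\sum_i\Lambda_ib_i^2\le\sum_i|b_i\partial_iU|+2\overline\gamma|b|$, so Assumption 3(B) gives
$$W_{b,s}\ge\varepsilon_0|b|/2-(M+p)/R.$$
We can therefore fix $R$ so that $\mathbf 1_{\{|\xi|>R\}}-\delta$ is controlled. Let $\omega_R=\min(1,\inf_{|\xi|\le R}\omega)>0$.

*Step 2: points where a partial derivative is small.* Let $0<\varepsilon\le1$ and $\mathcal J=\{i:|\partial_iU|<\varepsilon\}$. Let $\varsigma$ be the continuous odd function that has slope $1$ on $[0,\varepsilon]$, has slope $-\varepsilon$ on $[\varepsilon,1+\varepsilon]$, and vanishes beyond $1+\varepsilon$. Take
$$b_i=-a_i\,\varsigma(\partial_iU),\qquad a_i=\min\{1,(pM+1)/\Delta_i\}.$$
The products $a_iH_{ij}$ are bounded. The level sets of $\partial_iU$ are null because $H_{ii}>0$. Also $|b_i|\le\varepsilon$, and $b_i=0$ where $|\partial_iU|\ge2$. Hence, almost everywhere and with $C$ independent of $\varepsilon$,
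$$W_{b,1}\ge\sum_{i\in\mathcal J}\sum_{j=1}^pa_iH_{ij}\theta_i\theta_j-C\varepsilon.$$
Rule (R2) removes the terms with $j\notin\mathcal J$. Thus $w_0-C\varepsilon$ is controlled, where
$$w_0=\sum_{i,j\in\mathcal J}a_iH_{ij}\theta_i\theta_j.$$

If $a_i=1$ for all $i\in\mathcal J$, then $w_0\ge\omega(\xi)|\mathcal J|$. Otherwise $\Delta$ contributes at least $pM+1$ to $w_0$ and $G$ contributes at least $-pM$, so $w_0\ge1$. In both cases,
$$w_0\ge\omega_R\mathbf 1_{\{\mathcal J\ne\emptyset,\ |\xi|\le R\}}.$$
Choose $\varepsilon$ with $C\varepsilon\le\delta\omega_R$. By Step 1, the function $\mathbf 1_{\{\mathcal J\neq\emptyset\}}-2\delta$ is then controlled. The lemma follows because
$$\|f^\perp\|^2\le\int_{\{\mathcal J\ne\emptyset\}}f^2+\mathcal E_{\rm ZZ}(f)/\varepsilon.\qquad∎$$

The laws $\pi(\cdot\mid\alpha)$ satisfy a Poincaré inequality uniformly in $\alpha$. If $\inf\omega>0$, this follows from strong log-concavity. Otherwise, $\mathbb E(\xi\cdot\nabla U\mid\alpha)=p$ gives $\mathbb E(|\xi|\mid\alpha)\le(p+M)/\varepsilon_0$. The Poincaré constant of a log-concave law is at most a universal multiple of $(\mathbb E|\xi|)^2$ (Bobkov, 1999). Moreover, the Hessian satisfies Assumption 2(A) with $\kappa=1$ and $K=2M$.

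Now fix $\alpha$ and apply Lemma 10(b) with $\eta=0$. This gives $[B](f)\ge\frac12\|f\|^2-C\|f^\perp\|^2$, with $C$ and $\|B\|$ bounded uniformly in $\alpha$. Take $\delta=1/(8C)$ in Lemma 11. The operator $X=4(B+C\psi-CC_\delta I/2)$ then satisfies the hypothesis of Lemma 8. The relaxation times of the ZZ processes with fixed $\alpha$ are therefore bounded by some $t_0$.

Let $\Pi_\alpha=\mathbb E(\cdot\mid\alpha)$ and $f'=f-\Pi_\alpha f$, and define
$$Y=\int_0^\infty(T_t-\Pi_\alpha)^*(T_t-\Pi_\alpha)\,dt.$$
Then $\|Y\|\le2t_0$, $Yf=Yf'$, and $2\langle Yf,\mathcal L_{\rm ZZ}f\rangle=-\|f'\|^2$. For the full generator we obtain
$$[-Y](f)=\|f'\|^2+2\eta\langle Yf',(I-Q)f\rangle\ge\tfrac12\|f'\|^2-C\eta^2\mathcal E_Q(f).$$
Since $\rho_{\rm G}\le2$, every centred $f$ satisfies
$$\|f\|^2\le\|f'\|^2+\rho_{\rm G}^{-1}\mathcal E_Q(\Pi_\alpha f)\le\rho_{\rm G}^{-1}\{6\|f'\|^2+2\mathcal E_Q(f)\}.$$
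As $[-I]\ge2\eta\mathcal E_Q$, Lemma 8 applies to $X=-\rho_{\rm G}^{-1}\{12Y+C'(\eta+\eta^{-1})I\}$ and gives the upper bound. ∎

### A.4 Proof of Theorems 1(ii) and 2(ii)

**Lemma 12.** *If Assumption 1 holds and $t_{\rm rel}<\infty$, then (3) holds.*

*Proof.* For the stationary process with $\alpha$ held fixed, the probability that $\theta_i$ does not flip in $[0,t]$ is at most $2\pi(|\xi_i|\ge t/2)$. Hence, for some $t>t_{\rm rel}$, the following event has positive probability for the stationary GZZ process:

- in $[0,t]$, every component of $\theta$ flips and there is no update;
- in $(t,t+1]$, there is no flip and exactly one update, drawn from the absolutely continuous part of $Q$.

Given $Z_0$ and the sequence of flipped indices, the flip times have a density. The final position is an affine function of these times. It has rank $p$, since its derivative in a flip time of component $i$ is $\pm2e_i$. Thus $P=P_{t_1}$, with $t_1=t+1$, has a singular part whose mass $s(z)$ is less than one on a set of positive measure.

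Let $d_t(z)=\|P_t(z,\cdot)-\tilde\pi\|_{\rm TV}$, which decreases to a limit $d_\infty(z)$. We have $d_\infty\le Pd_\infty$, with equality almost everywhere by invariance. Since $t_1>t_{\rm rel}$, the function $d_\infty$ is almost everywhere constant. Absolutely continuous initial laws converge in total variation, so $d_\infty\le s(z)d_\infty$ for almost every $z$. Hence $d_\infty=0$ almost everywhere, and $P$ is irreducible and aperiodic on an absorbing set of full measure.

An irreducible aperiodic chain with an $L^2$ spectral gap satisfies the discrete-time version of (3) with an integrable function $V_0$ (Kontoyiannis and Meyn, 2012, Theorem 1.3). Set $V_0=\infty$ outside a full absorbing set on which this bound holds. Define the integrable function $W=t_1^{-1}\int_0^{t_1}P_sV_0\,ds$. Averaging the discrete-time bounds over $s$ gives, for some $\lambda>0$,
$$d_t\le Ce^{-\lambda t}W,\qquad P_tW\le Ce^{-\lambda t}W+C.$$
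For $|\varphi|\le\sqrt W$, the Cauchy–Schwarz inequality and $d_t\le1$ yield
$$|P_t\varphi-\tilde\pi(\varphi)|^2\le2d_t\{P_tW+\tilde\pi(W)\}\le Ce^{-\lambda t}W.$$
This is (3) with $V=\sqrt W$. ∎

It remains to prove the converses. Let $Q$ be reversible and assume (3). Let $\mathcal K$ be $H^1$ for Theorem 1, and the square-integrable functions of $\alpha$ for Theorem 2. Suppose, for a contradiction, that $\inf_{\mathcal K}\mathcal D/\operatorname{Var}=0$.

*Step 1: test functions with small support.* Choose bounded $f_n\in\mathcal K$ with median zero, variance one and $\mathcal D(f_n)\to0$. Let $g_n$ be $f_n$ truncated to $[-1,1]$. By (3),
$$\|g_n-\pi(g_n)\|\le t\|\mathcal Lg_n\|+\|\min(2,ce^{-\lambda t}V)\|.$$
Using (6), let $n\to\infty$ and then $t\to\infty$ to get $\operatorname{Var}g_n\to0$. As the medians vanish, $\pi(|f_n|>1/2)\to0$.

The functions $(|f_n|-1/2)^+$ have norm at least $1/2$. Normalizing them and passing to a subsequence, we obtain bounded $k_n\ge0$ in $\mathcal K$ with
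$$\|k_n\|=1,\qquad\mathcal D(k_n)\to0,\qquad\sum_n\pi(k_n>0)\le1/2.$$
Let $w$ be the indicator of the set where all the $k_n$ vanish. Then $\pi(w)\ge1/2$.

*Step 2: exponential decay of a Feynman–Kac functional.* For $s>0$, let
$$R_tf(z)=\mathbb E_z\big[f(Z_t)e^{-s\int_0^tw(Z_r)dr}\big].$$
Put $a=4c/\lambda$. Choose $T$ with $ce^{-\lambda T}\le1/4$ and $T/2\ge a\tilde\pi(V)+2$, and take $s=T^{-2}$. By (3) and $e^{-x}\le1-x+x^2/2$,
$$R_T1\le1-sT/2+saV/4+s/2,\qquad R_TV\le\tilde\pi(V)+V/4.$$
Therefore
$$R_T(1+saV)\le1-s+saV/2\le(1-s)(1+saV).$$
It follows that $u_t=R_t1$ satisfies $\tilde\pi(u_t)\le Ce^{-c_1t}$ for some $c_1>0$.

*Step 3: a bound on the functional of Donsker and Varadhan (1975).* Let $u\in{\rm Dom}(\mathcal L)$ lie between two positive constants, and let $k\in\mathcal K$ be bounded. We claim that
$$\int k^2\,\mathcal Lu/u\ge-\mathcal D(k).\tag{8}$$
Reversibility and the arithmetic–geometric mean inequality give $\int k^2Qu/u\ge\langle k,Qk\rangle$. This handles the term $\eta(Q-I)$.

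For the ZZ term, fix $\alpha$ and put $v=\log u$ and $x_i=v\circ F_i-v$. Then
$$\mathcal L_{\rm ZZ}u/u=\mathcal L_{\rm ZZ}v+\sum_i\lambda_i(e^{x_i}-1-x_i),$$
where $\mathcal L_{\rm ZZ}v$ is given by (1). For $k\in C_c^\infty$, we have $\int k^2\mathcal L_{\rm ZZ}v=\sum_i\int x_i\theta_ik\,\partial_ik$. Under Assumption 2 we have $\lambda_i\ge\underline\gamma$. Also $x_i$ is odd in $\theta_i$, and $\cosh x-1\ge x^2/2$. Hence
$$\int k^2\mathcal L_{\rm ZZ}u/u\ge\sum_i\int\big(x_i\theta_ik\,\partial_ik+\underline\gamma k^2x_i^2/2\big)\ge-\frac{\|\nabla k\|^2}{2\underline\gamma}.$$
This extends to bounded $k\in H^1$ by approximation. For Theorem 2, $k$ is constant in $\xi$, and it suffices that
$$\int\chi_n\mathcal L_{\rm ZZ}u/u\ge-\int v\,\theta\cdot\nabla\chi_n\to0.$$
This proves (8).

*Step 4: conclusion.* We have $e^{-st}\le u_t\le1$, $u_t\in{\rm Dom}(\mathcal L)$ and $\partial_tu_t=(\mathcal L-sw)u_t$. Since $k_nw=0$, inequality (8) and Jensen's inequality give
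$$-t\mathcal D(k_n)\le\int k_n^2\log u_t\le\log\big(C\|k_n\|_\infty^2\big)-c_1t.$$
Letting $t\to\infty$ gives $\mathcal D(k_n)\ge c_1$ for every $n$, a contradiction. ∎

### A.5 Proof of Theorem 3

For $u\in{\rm Dom}(\mathcal L)$, the martingale $u(Z_t)-u(Z_0)-\int_0^t\mathcal Lu(Z_s)\,ds$ has second moment $2t\mathcal E(u)$. If the stationary process is ergodic, then $\mathcal Lu$ satisfies the CLT with variance $2\mathcal E(u)$ (Bhattacharya, 1982). With Lemma 8, this proves the stationary part of (i). The total variation convergence in Lemma 12 transfers it to almost every starting point.

For (ii) we use the resolvent method described in Komorowski et al. (2012). The process is ergodic. Indeed, $\mathcal Lf=0$ implies $\mathcal E(f)=0$, hence $f=\Pi f=Qf$, and then $\nabla f=0$ and $\mathcal D(f)=0$.

Let $u_\varepsilon=(\varepsilon-\mathcal L)^{-1}g$ and $v(t)=t^2\operatorname{Var}\hat g_t$. Since $v''(t)=2\langle P_tg,g\rangle$,
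$$E_\varepsilon:=\langle u_\varepsilon,g\rangle=\varepsilon\|u_\varepsilon\|^2+\mathcal E(u_\varepsilon)=\frac{\varepsilon^2}2\int_0^\infty e^{-\varepsilon t}v(t)\,dt.\tag{9}$$
By (7), we have $\langle g,k\rangle^2\le E_\varepsilon\{\varepsilon\|k\|^2+\mathcal D(k)\}$. Letting $\varepsilon\to0$ gives
$$2\|g\|_{-1}^2\le\limsup_{t\to\infty}v(t)/t.\tag{10}$$

Conversely, let $\mathcal X$ be the Hilbert space of those $g\in L_0^2$ for which
$$\|g\|_{\mathcal X}^2=\Gamma_\eta\|g\|_{-1}^2+\kappa\|g\|^2/\underline\gamma<\infty.$$
For $g\in\mathcal X$, put $h=(\delta+A)^{-1}\Pi g$. Then $\delta\|h\|^2+\mathcal D(h)\le\|g\|_{-1}^2$ and $\|Ah\|\le\|g\|$, and $Ah\to\Pi g$ as $\delta\to0$.

Apply Lemma 10(a) with $f=u_\varepsilon$. Because $\|\mathcal Lu_\varepsilon\|\le2\|g\|$, we have $|\langle\mathcal Lu_\varepsilon,\psi_h\rangle|\le C\|g\|_{\mathcal X}^2$. We also have $|\langle u_\varepsilon,g^\perp\rangle|\le E_\varepsilon^{1/2}\|g\|_{\mathcal X}$. Therefore
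$$E_\varepsilon\le C\|g\|_{\mathcal X}^2+CE_\varepsilon^{1/2}\|g\|_{\mathcal X},$$
so $E_\varepsilon\le C\|g\|^2_{\mathcal X}$. The martingale decomposition for $u_{1/t}$, together with (9), now gives
$$v(t)\le CtE_{1/t}\le Ct\|g\|_{\mathcal X}^2.\tag{11}$$

By (7), $\|\mathcal Lu_\varepsilon\|_{-1}^2\le E_\varepsilon$, so $\varepsilon u_\varepsilon=g+\mathcal Lu_\varepsilon$ is bounded in $\mathcal X$. By (9) it tends to zero in $L^2$, and hence weakly in $\mathcal X$. By Mazur's lemma, $g$ is a limit in $\mathcal X$ of functions $-\mathcal Lu$. Each of these satisfies the CLT with convergence of second moments. The bound (11), applied to the differences, transfers both properties to $g$. The bounds on $\sigma_g^2$ follow from (10) and (11). ∎

## B Proofs for the examples

We use an observation of Vasdekis and Roberts (2023). The position has bounded speed, so $d_t(z)\ge\pi(|\xi|>|\xi_0|+t\sqrt p)$, where $\xi_0$ is the position in $z$. A polynomial lower bound on the tail of $\xi$ therefore excludes (3).

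The logistic loss $\ell$ is convex, with bounded gradient and bounded Hessian. It dominates the sum of the terms $\{-(2Y-1)\psi\}^+$. Below, $c$ and $C$ are positive constants that may change from line to line.

### B.1 Proof of Proposition 4

Use the linear coordinates $m$ and $y=(\upsilon,m+\beta_1,\dots,m+\beta_J)$, and write $\langle x\rangle=1+|x|$. The marginal density of $\xi$ is proportional to $e^{-\ell(y)}w(m,y)$, where
$$w=(b_\sigma+|\upsilon|^2/2)^{-a_\sigma-\dim(\upsilon)/2}\,\{b_\phi+(m^2+|\beta|^2)/2\}^{-(d+1)/2}.$$
The quadratic form $m^2+|\beta|^2$ is comparable to $m^2+\sum_j(m+\beta_j)^2$. Hence
$$c\langle y\rangle^{-C}\le\langle m\rangle^{d+1}w\le C,\qquad|\nabla_y\log w|+|y\cdot\nabla_y\log w|\le C.$$
Thus $\pi(|m|>t)\ge c\langle t\rangle^{-d}$, which proves (i).

For (ii), the hypotheses of Theorem 3(ii) hold, so we estimate $\|g\|_{-1}$. Given $\xi$, the precisions $\phi$ and $\sigma^{-2}$ are independent gamma variables. Their rates are the two bases appearing in $w$. It follows that $\nabla U-\nabla\bar U$ has conditional mean zero and bounded conditional covariance. For $k\in H^1$ and $\bar k=\mathbb E(k\mid\xi)$, we have in distributions
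$$\nabla\bar k=\mathbb E\{\nabla k-(k-\bar k)(\nabla U-\nabla\bar U)\mid\xi\}.$$
Since $\mathcal E_Q(k)=\|k-\bar k\|^2$, this gives $\|\nabla\bar k\|^2\le C\mathcal D(k)$.

Non-separability gives $\ell(y)\ge c|y|$, and convexity then gives $y\cdot\nabla\ell\ge c|y|-C$. The density of $m$ is thus comparable to $\langle m\rangle^{-d-1}$, and $\mathbb E(|g|\mid m)\le C\langle m\rangle^s$. Uniformly in $m$, the potential of $y$ given $m$ has bounded gradient, and its radial derivative is bounded below by a positive constant outside a fixed ball. These conditional laws therefore share a Poincaré constant, by the Lyapunov criterion of Bakry et al. (2008).

Let $k_0(m)$ be the Lebesgue average of $\bar k(m,\cdot)$ over the unit ball, on which the conditional densities are bounded below. Then
$$\|\bar k-k_0\|^2+\int k_0'(m)^2\langle m\rangle^{-d-1}dm\le C\|\nabla\bar k\|^2.$$
Since $\langle g,k\rangle=\langle g,\bar k-k_0(0)\rangle$, Fubini's theorem and the Cauchy–Schwarz inequality give
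$$|\langle g,k\rangle|\le\|g\|\|\bar k-k_0\|+C\int\langle m\rangle^{s-d}|k_0'|\,dm\le C\mathcal D(k)^{1/2}\Big\{1+\int\langle m\rangle^{2s-d+1}dm\Big\}^{1/2}.$$
The last integral is finite when $d>2s+2$.

Finally, let $d\le4$ and $g=m-\pi(m)$, which is in $L^2$ because $d>2$. Take $k=k(m)$ with $k'=m^2\mathbf 1_{[R_0,R]}$, where $R_0$ is large and fixed. With $I_R=\int_{R_0}^Rx^{3-d}dx$, we have $\langle g,k\rangle\ge cI_R$ and $\mathcal D(k)\le CI_R$. Since $I_R\to\infty$, it follows that $\|g\|_{-1}=\infty$. ∎

### B.2 Proof of Proposition 5

If the data are separable, then $\ell$ is bounded on a unit neighbourhood of a ray. The prior density of $\upsilon$ has a polynomial lower bound, so (3) fails.

Suppose that they are not separable. Then $\ell\ge c|\upsilon|-C|\upsilon_0|$, and the matrix with rows $X_j^\top$ has full column rank. Hence $\nabla^2\ell+\sigma_0^{-2}e_0e_0^\top$ is positive definite, which gives Assumption 3(A). In the notation of (2), convexity and the Gaussian prior on $\upsilon_0$ give
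$$\xi\cdot\nabla U\ge c|\xi|+\tfrac12\sum_i\Delta_i\xi_i^2-C,\qquad\sum_i|\xi_i\partial_iU|\le C|\xi|+\sum_i\Delta_i\xi_i^2.$$
This is Assumption 3(B). Assumption 1 holds because all proposals in a sweep are accepted with positive probability. By Theorem 2, it remains to show that $\rho_{\rm G}>0$.

*Reduction to single updates.* Each step $Q_j$ of the sweep is self-adjoint with $0\preceq Q_j\preceq I$. The Gibbs steps are projections, and positivity of Gaussian random walk MH is shown in Baxendale (2005). Write $Q=Q_r\cdots Q_1$, and put $f_0=f$ and $f_j=Q_jf_{j-1}$. Then
$$\|f_{j-1}\|^2-\|f_j\|^2\ge\mathcal E_{Q_j}(f_{j-1})\ge\|f_j-f_{j-1}\|^2.$$
The left sides sum to $\|f\|^2-\|Qf\|^2\le2\mathcal E_Q(f)$. By the triangle inequality,
$$\Sigma(f):=\sum_j\mathcal E_{Q_j}(f)\le C\mathcal E_Q(f).$$
It therefore suffices to prove $\operatorname{Var}f\le C\Sigma(f)$ for $f=f(\alpha)$. Averaging over $q$ given $\zeta$ changes $f$ by at most $\Sigma(f)^{1/2}$ in norm. We may thus assume that $f$ depends only on $\zeta$, $x_i=\log\tau_i$ and $y=\log\nu$.

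*Fixed indicators.* Put $\sigma_i=\tau_i\nu^{\zeta_i/2}$. The marginal likelihood of $\alpha$ is comparable to $\prod_i\min(1,\sigma_i^{-1})$. The upper bound follows from the lower bound on $\ell$, and the lower bound from restricting $\xi$ to a box. For fixed $\zeta$, the posterior density of $(x,y)$ is therefore comparable to
$$\mu_\zeta(x,y)=p_0(y)\prod_ip_0(x_i)\,e^{-(x_i+\zeta_iy/2)^+},$$
where $p_0$ denotes the priors on the logarithmic scale. This function is log-concave, and its logarithm is Lipschitz on $\{y\ge0\}$.

Let $e$ be a coordinate direction in $(x,y)$, and let $0\le u\le1$. Two centred Gaussian densities whose scales have bounded ratio both dominate a fixed multiple of the narrower one. So on $\{y\ge0\}$, with $q$ integrated out,
$$\int\min\{\pi(\xi,\alpha),\pi(\xi,\alpha+ue)\}\,d\xi\ge c\,\mu_\zeta.$$
The Dirichlet form of a Gibbs step is at least half that of any MH step on the same coordinate. For every $e$, including the direction of $y$, we obtain
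$$\int_0^1\!\int_{y\ge0}\{f(\cdot+ue)-f\}^2\,d\mu_\zeta\,du\le C\Sigma(f).$$

Let $f_*$ be the average of $f(\cdot+u)$ over a smooth density for the vector $u$, supported in the cube with sides $(0,1)$. Both $|f-f_*|^2$ and $|\nabla f_*|^2$ are at most $C\int\{f(\cdot+u)-f\}^2du$, the integral being over that cube. Changing one coordinate at a time and using the Lipschitz bound on $\log\mu_\zeta$, we get
$$\int_{y\ge0}\big(|f-f_*|^2+|\nabla f_*|^2\big)\,d\mu_\zeta\le C\Sigma(f).$$
The Poincaré inequality for log-concave measures (Bobkov, 1999) now yields constants $c_\zeta$ with
$$\int_{y\ge0}(f-c_\zeta)^2\,d\mu_\zeta\le C\Sigma(f).$$

*Joining the pieces.* On compact sets, the Gibbs step for $\zeta_i$ flips it with probability bounded below. Hence $|c_\zeta-c_{\zeta'}|^2\le C\Sigma(f)$ for neighbouring $\zeta$ and $\zeta'$, and a single constant $c_0$ can replace all the $c_\zeta$.

Given the other variables, $\nu$ is inverse-gamma with bounded shape and with scale bounded below. The event $\{\nu\ge1\}$ thus has conditional probability at least $c$. Consequently,
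$$\|f-c_0\|^2\le C\Sigma(f)+C\int_{\nu\ge1}(f-c_0)^2\le C\Sigma(f).\qquad∎$$

### B.3 Proof of Proposition 6

(i) Let $\bar\Pi=\mathbb E(\cdot\mid\xi)$, and let $\bar N$ be the analogue of $N$ for $\bar U$. Denote the two factors in the asserted bound by $M_1$ and $M_2$. The hypothesis on $Q$ gives $\|f-\bar\Pi f\|^2\le M_2\mathcal E(f)$.

For centred $f$, put $h=\bar N^{-1}\bar\Pi f$ and $\bar Bf=\theta\cdot\nabla h$. Then $\|\bar B\|\le\bar\rho^{-1/2}\le M_1M_2$. Integration by parts shows that $h\in{\rm Dom}(N)$, with
$$Nh=\bar\Pi f+(\nabla U-\nabla\bar U)\cdot\nabla h.$$
The function $\bar Bf$ does not depend on $\alpha$, so $Q^*$ fixes it. Lemma 9 therefore gives
$$\mathcal L^*\bar Bf=\bar\Pi f+r,\qquad\bar\Pi r=0,\qquad\|r\|^2\le CM_1\|\bar\Pi f\|^2.$$
Hence $\langle\mathcal Lf,\bar Bf\rangle\ge\frac12\|\bar\Pi f\|^2-CM_1M_2\mathcal E(f)$.

For $k=\bar N^{-1}\bar\Pi\mathcal Lf$, we have $\|\nabla k\|^2=-\langle f^\perp,\theta\cdot\nabla k\rangle$. It follows that $|\langle f,\bar B\mathcal Lf\rangle|\le\|f^\perp\|^2$. Altogether,
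$$[\bar B](f)\ge\tfrac12\|f\|^2-CM_1M_2\mathcal E(f),$$
and Lemma 8 gives the bound.

(ii) Take $p=1$, $\gamma_1=1$ and $\alpha=(a,s)$. Let $\xi\sim\mathcal N(0,1)$, and let $s$ be independent of $\xi$ with $\mathbb P(s\le x)=x^\varepsilon$ on $(0,1)$. Given both, let $a\sim\mathcal N(\xi,s^2)$. Then $H=1+s^{-2}$, so Assumption 2(A) holds and $\|k-\Pi_\alpha k\|\le\|\nabla k\|$.

For centred $k$, put $\bar k=\mathbb E(k\mid\xi)$. The maximal correlation of a Gaussian pair equals its absolute correlation. Hence $\|\Pi_\alpha\bar k\|^2\le r\|\bar k\|^2$, where $r=\mathbb E(1+s^2)^{-1}<1$. Therefore
$$\sqrt{1-r}\,\|\bar k\|\le\|\bar k-\Pi_\alpha\bar k\|\le\|k-\bar k\|+\|\nabla k\|.$$
Thus $\rho_\eta>0$, and Theorem 1 applies.

Write $u=-\mathcal L^{-1}\xi=u_0+\theta u_1$, with $u_0$ and $u_1$ independent of $\theta$, and put $\bar u_1=\mathbb E(u_1\mid\xi)$. Then $1=-\langle\mathcal Lu,\xi\rangle=\pi(u_1)$, so $\|\bar u_1\|\ge1$. Given $(\xi,s)$, the derivative $\partial_\xi U$ has law $\mathcal N(\xi,s^{-2})$. Hence $\mathbb P(|\partial_\xi U|\ge\eta\mid\xi)\ge c\eta^{-\varepsilon}$ for $\eta\ge1$, and
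$$\mathcal E(u)\ge\int|\partial_\xi U|u_1^2+\eta\|u_1-\bar u_1\|^2\ge\tfrac12\int\min(|\partial_\xi U|,\eta)\,\bar u_1^2\ge c\eta^{1-\varepsilon}.$$
Both claims follow from $2\mathcal E(u)=\sigma_\xi^2\le4t_{\rm rel}$. ∎
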